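# When is a sum of inverses a robust pressure preconditioner? Perturbed saddle-point problems and Biot's equations with heterogeneous storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust solvers for perturbed Darcy and Biot problems measure the pressure in the intersection of a sum space with the space of the storage term, and approximate the associated Riesz map by a sum of two inverses. This step treats intersections as if they distributed over sums. We determine when it is valid for variable storage. For bounded measurable coefficients, the condition number of the sum of inverses relative to the pressure norm is comparable, with absolute constants, to one plus a capacitary ratio. On the unit square, with constant conductivity and finitely many phases, it is bounded for all parameter values if and only if every phase satisfies a measure density condition. On the unit cube this condition is sufficient but not necessary. Two touching inclusions already destroy robustness. For a Biot–Brinkman system with constant shear modulus and conductivity, the loss passes to the whole block-diagonally preconditioned system. A discrete example shows that no sum of inverses of two-point reaction–diffusion matrices repairs it, whereas a weighted variant with one scalar elliptic solve is always exact.

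## 1. Introduction

Solvers for porous media should perform uniformly while the coefficients range over many orders of magnitude. In a heterogeneous medium, several of these regimes occur side by side. We consider one implicit time step of Biot's model in total-pressure form [16, 20],

$$
\begin{aligned}
-\nabla\cdot(2\mu\varepsilon(\mathbf u)+p_T\mathbf I)&=\mathbf b, & K^{-1}\mathbf q-\nu\Delta\mathbf q+\nabla p&=\mathbf 0,\\
-\nabla\cdot\mathbf u+\lambda^{-1}(p_T+\alpha p)&=0, & \nabla\cdot\mathbf q+\alpha\lambda^{-1}(p_T+\alpha p)+cp&=f.
\end{aligned}\tag{1.1}
$$

The unknowns are the displacement $\mathbf u$, the flux $\mathbf q$, the total pressure $p_T$ and the fluid pressure $p$. The coefficients are the Lamé moduli $\lambda,\mu$, the Biot–Willis coefficient $\alpha$, the storage capacity $c$ and the conductivity $K$, which absorbs the time step. Darcy's law corresponds to $\nu=0$ and Brinkman's law to $\nu>0$.

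For $\nu=0$, Boon, Kuchta, Mardal and Ruiz-Baier [4] combined the theory of Braess [5] with the sum spaces of [2]. In their scalar model problem, with a storage coefficient that we call $z$, the pressure is measured in

$$
(L^2+K^{1/2}H^1)\cap z^{1/2}L^2. \tag{1.2}
$$

Operator preconditioning [18] calls for the Riesz map of this space. The operator applied in [4] is a sum of inverses of Cahouet–Chabard type [6], namely $(1+z)^{-1}+(z-\nabla\cdot K\nabla)^{-1}$. It is the Riesz map of

$$
(L^2\cap z^{1/2}L^2)+(K^{1/2}H^1\cap z^{1/2}L^2). \tag{1.3}
$$

Their $2\times2$ pressure block for (1.1) is built in the same way. Since sums and intersections of Hilbert spaces do not obey the distributive law, we ask: *for which media are the norms of (1.2) and (1.3) uniformly equivalent?*

In [4, Section 3] the coefficient is a constant $z\le1$, and the equivalence is correct. The construction was carried over to the Biot–Brinkman equations with constant coefficients in [7]. Recently, [8, Lemma 2.3] proved an equivalence of this type for constant $z$ of any size and variable $K$. In interpolation theory, sufficient conditions for commuting with an intersection go back to Peetre [21] and Maligranda [17]. Distributivity also appears, for kernels on a fixed finite-dimensional space, in the analysis of subspace correction in [3]. We know of no necessary and sufficient condition for the equivalence of (1.2) and (1.3).

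Our answer is Theorem 3.2, which identifies the best equivalence constant, up to absolute factors, with one plus a capacitary ratio. We also obtain three explicit criteria.

- Uniformity over all conductivity fields is governed exactly by $\min\{\operatorname{ess\,sup}z,\,1/\operatorname{ess\,inf}z\}$ (Theorem 3.3).
- For constant $K$ and a fixed finite partition of the unit square into phases, uniformity over all parameter values is equivalent to measure density of each phase (Theorem 3.5).
- For constant $K$ and Neumann problems on all subcubes, uniformity over all multiples of a bounded positive storage profile is equivalent to Muckenhoupt's $A_\infty$ condition (Theorem 3.6).

For Darcy's law one can sidestep the question by refitting both norms to the perturbation, as in [14, 8]. With a viscous flux law, no change of the displacement–flux block compensates for the loss (Theorem 4.2).

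The proofs use Maz'ya's capacitary method [19] and the splitting of a Markov form into jump and killing parts [11]. Measure density is familiar from Sobolev extension theory [22, 13], and cusps are known to obstruct interpolation of Sobolev spaces [9]. Its necessity here has a different, two-dimensional cause, and it fails in three dimensions.

After fixing notation, we treat three abstract operators in Section 2 and the scalar problem in Section 3. Section 4 transfers the results to (1.1), and Section 5 deals with piecewise constant pressures. Section 6 contains two examples, both worked out analytically.

### 1.1. Problem formulation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain. Let $\Gamma\subset\partial\Omega$ be relatively open and possibly empty, and let $W$ consist of the functions in $H^1(\Omega)$ with zero trace on $\Gamma$. The matrix field $K$ is measurable, symmetric, bounded and uniformly positive definite. We assume $0\le z\in L^\infty(\Omega)$ and $z\not\equiv0$. No hidden constant depends on these bounds. Unless stated otherwise, the constants in $\lesssim$ and $\eqsim$ are absolute.

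We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\langle f\rangle_F$ for the mean of $f$ over $F$, and we set

$$
\hat z:=\frac z{1+z}.
$$

For a nonnegative self-adjoint operator $X$, let $X[p]$ be its quadratic form, equal to $+\infty$ outside the form domain. The parallel sum [1] is

$$
(X:Y)[p]:=\inf_r\,\bigl(X[p-r]+Y[r]\bigr).
$$

For coercive operators, $(X:Y)^{-1}=X^{-1}+Y^{-1}$. If $X$ is bounded and coercive, then $X:Y=X-X(X+Y)^{-1}X$.

Let $L$ be the operator with form $L[r]=\int_\Omega K\nabla r\cdot\nabla r$ on $W$. The squared norms of (1.2) and (1.3) are the forms of

$$
N=(I:L)+z,\qquad M=(I+z):(L+z),
$$

and the preconditioner is $P=M^{-1}$. The quantity to be determined is the *defect*

$$
\delta:=\sup_{p\ne0}\frac{M[p]}{N[p]}. \tag{1.4}
$$

The condition number $\kappa$ of a preconditioned operator is the ratio of the largest to the smallest modulus in its spectrum.

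## 2. Abstract analysis of perturbed sum spaces

Let $X,Y,Z$ be nonnegative self-adjoint operators on a real Hilbert space. Assume that $X$ and $Z$ are bounded, that $X$ and $Y+Z$ are coercive, and that $Y\neq0$. Put

$$
N=(X:Y)+Z,\qquad M=(X+Z):(Y+Z),\qquad P=M^{-1},
$$

and define $\delta$ by (1.4). Since $Z\le aX$ for some $a$, we have $X:Z\ge Z/(1+a)$, so $Y+(X:Z)$ is coercive.

The inverse of $N$ is given by an instance of the Woodbury identity [12].

**Lemma 2.1.** *The operator $N$ is coercive, and with $T=(X+Z)^{-1}X$,*

$$
N^{-1}=(X+Z)^{-1}+T\bigl(Y+(X:Z)\bigr)^{-1}T^{\mathtt t}. \tag{2.1}
$$

*Proof.* Completing the square gives $X[p-r]+Z[p]=(X+Z)[p-Tr]+(X:Z)[r]$. Hence

$$
N[p]=\inf_r\Bigl((X+Z)[p-Tr]+\bigl(Y+(X:Z)\bigr)[r]\Bigr),
$$

which is coercive. In $N^{-1}[f]=\sup_p(2(f,p)-N[p])$, substitute $p=p'+Tr$ and maximize separately over $p'$ and $r$. ∎

**Lemma 2.2.** *The spectrum of $PN$ has minimum $1/\delta$, and its maximum lies in $[1/2,2]$. In particular,*

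$$
\delta\ge\tfrac12,\qquad \tfrac12\delta\le\kappa(PN)\le2\delta.
$$

*If $Z\le aX$ or $X\le aZ$, then $\delta\le2+3a$.*

*Proof.* The ends of the spectrum are the infimum and supremum of $N[p]/M[p]$. From $N\le X+Z$ and $N\le Y+Z$ we get $M\ge N:N=N/2$.

Suppose that $M\ge\Lambda N$ with $\Lambda>2$. As $M\le X+Z$ and $M\le Y+Z$, both $X$ and $Y$ dominate $\Lambda(X:Y)$. Then $X:Y\ge\frac\Lambda2(X:Y)$, so $X:Y=0$. This forces $Y=0$, which is excluded.

If $X\le aZ$, then $M\le X+Z\le(1+a)N$. If $Z\le aX$ and $p=x+r$, then

$$
M[p]\le(X+Z)[x]+Y[r]+Z[p-x]\le(1+3a)X[x]+Y[r]+2Z[p].
$$

Taking the infimum over such splittings completes the proof. ∎

The case $Z\le aX$ is the modular law for subspaces. The next result is a quantitative version of another classical fact: for three elements of a modular lattice, one distributive identity implies the others [15].

**Theorem 2.3.** *Let $\eta$ be the smallest constant such that*

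$$
X:(Y+Z)\le\eta\,\bigl(Y+(X:Z)\bigr).
$$

*Then $\eta/6\le\delta\le2+4\eta$.*

*Proof.* Let $Y[r]<\infty$ and set $e=Y[r]+(X:Z)[r]$. Split $r=x+p$ with $X[x]+Z[p]=(X:Z)[r]$. Since $p=-x+r$, we have $N[p]\le e$. Thus $p=p_1+p_2$ with $(X+Z)[p_1]+(Y+Z)[p_2]\le\delta e$. The splitting $r=(x+p_1)+p_2$ and the triangle inequality give

$$
\bigl(X:(Y+Z)\bigr)[r]\le(1+\sqrt\delta)^2e\le6\delta e,
$$

where we used $\delta\ge1/2$.

Conversely, let $e=N[p]$ and split $p=x+r$ with $X[x]+Y[r]+Z[p]=e$. Since $r=-x+p$, we have $Y[r]+(X:Z)[r]\le e$. Thus $r=x'+r'$ with $X[x']+(Y+Z)[r']\le\eta e$. The splitting $p=(x+x')+r'$ gives

$$
M[p]\le X[x+x']+Z[p-r']+(Y+Z)[r']\le(2+4\eta)e.\qquad∎
$$

## 3. The generalized Poisson equation with variable storage

We now take $X=I$, $Y=L$ and $Z=z$. Then $\eta$ is the smallest constant for which every $u\in W$ admits a $v\in W$ with

$$
\|u-v\|^2+L[v]+\int_\Omega zv^2\le\eta\,\mathcal E[u],\qquad
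\mathcal E[u]:=L[u]+\int_\Omega\hat zu^2. \tag{3.1}
$$

Formula (2.1) becomes

$$
N^{-1}=\frac1{1+z}+\frac1{1+z}\,(L+\hat z)^{-1}\frac1{1+z}. \tag{3.2}
$$

Like $P$, it requires one scalar elliptic solve.

### 3.1. General conductivities

Define

$$
\phi:=(I+L+z)^{-1}z,\qquad
\operatorname{cap}(F):=\inf\{\mathcal E[u]:u\in W,\ u\ge1\text{ a.e. on }F\},
$$

with $\inf\emptyset=\infty$. The *capacitary ratio* is

$$
\chi:=\sup_{F\subset\Omega,\ |F|>0}\ \frac1{\operatorname{cap}(F)}\int_F\phi .
$$

The main observation is that adding $z$ inside the nonlocal operator $I:L$ amounts to adding the multiplier $\phi$ outside it.

**Lemma 3.1.** *For all $u\in L^2(\Omega)$,*

$$
\int_\Omega\phi u^2\le\bigl(I:(L+z)\bigr)[u]\le(I:L)[u]+\int_\Omega\phi u^2.
$$

*Proof.* Let $G$ be a bounded, symmetric, positivity preserving operator with $G1\in L^\infty(\Omega)$. Then

$$
(Gu,u)\le\int_\Omega(G1)u^2. \tag{3.3}
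$$

Indeed, for $u=\sum_iu_i1_{F_i}$, where the $F_i$ partition $\Omega$, the right side minus the left equals $\frac12\sum_{i,j}(G1_{F_i},1_{F_j})(u_i-u_j)^2\ge0$. Such functions are dense.

Set $R=(I+L+z)^{-1}$ and $R_0=(I+L)^{-1}$, so that $I:(L+z)=I-R$ and $I:L=I-R_0$. By the weak maximum principle, $R$ and $R_0$ preserve positivity, $R_01\le1$, and $R1+\phi=R(1+z)\le1$. Applying (3.3) to $R$ gives the first inequality.

The symmetric operator $R_0-R=RzR_0$ also preserves positivity, and $(R_0-R)1\le Rz=\phi$. Applying (3.3) to it gives the second inequality. ∎

**Theorem 3.2 (capacitary criterion).** *For all $\Omega,\Gamma,K,z$ as in Section 1.1,*

$$
\chi/6\le\delta\le6+48\chi.
$$

*Consequently $\kappa(PN)\eqsim\delta\eqsim1+\chi$.*

*Proof.* Let $H$ be the best constant in $\int_\Omega\phi u^2\le H\,\mathcal E[u]$ on $W$. Lemma 3.1 and $I:L\le L$ give $H\le\eta\le1+H$. By Theorem 2.3, it suffices to show that $\chi\le H\le12\chi$. The first inequality is immediate.

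For the second we use Maz'ya's truncation argument. For $k\in\mathbb Z$ let

$$
F_k=\{|u|>2^k\},\qquad u_k=\min\{(|u|-2^{k-1})_+,\,2^{k-1}\}.
$$

The functions $u_k\in W$ are nonnegative and sum to $|u|$, and their gradients are nonzero on disjoint sets. Hence $\sum_k\mathcal E[u_k]\le\mathcal E[u]$. Moreover, $\operatorname{cap}(F_k)\le4^{1-k}\mathcal E[u_k]$ and $u^2\le3\sum_k4^k1_{F_k}$. Therefore

$$
\int_\Omega\phi u^2\le3\chi\sum_k4^k\operatorname{cap}(F_k)\le12\chi\,\mathcal E[u].\qquad∎
$$

If nothing is known about $K$, the bound of Lemma 2.2 has the best possible order.

**Theorem 3.3.** *Fix $z$ and let $z^*=\min\{\operatorname{ess\,sup}z,\,1/\operatorname{ess\,inf}z\}$. Then*

$$
(1+z^*)/36\le\sup_K\delta\le2+3z^*.
$$

*Scalar conductivities with two values suffice for the lower bound.*

*Proof.* Lemma 2.2 gives the upper bound, and also the lower bound when $z^*\le1$.

For a connected open set $U\subset\Omega$,

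$$
\liminf_{k\to\infty}\ \min_{v\in H^1(U)}\int_U\bigl((1-v)^2+k|\nabla v|^2+zv^2\bigr)\ge|U|\frac{\langle z\rangle_U}{1+\langle z\rangle_U}. \tag{3.4}
$$

To see this, note that the minimizers are bounded in $H^1(U)$ and their gradients tend to zero. Their weak limit points are constants, and the right side is the minimum over constants. Weak lower semicontinuity gives (3.4).

Let $U\Subset\Omega$ with $\int_Uz>0$. Take $u\in C_c^\infty(\Omega)$ with $0\le u\le1$, $u=1$ on $U$, and $\int_{\Omega\setminus U}u^2\le\epsilon$. This is possible for every $\epsilon>0$ if $|\partial U|=0$. Choose $K=k$ on $U$ and $K=1/k$ elsewhere. Letting $k\to\infty$ and then $\epsilon\to0$ in (3.1), we obtain

$$
\sup_K\eta\ge\frac{\langle z\rangle_U}{(1+\langle z\rangle_U)\,\langle\hat z\rangle_U}.
$$

Every measurable subset of $\Omega$ is a limit in measure of such sets $U$: use finitely many balls joined by thin tubes. The inequality therefore holds for all measurable $U$ with $\int_Uz>0$.

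For $1<a<z^*$, choose $U_1\subset\{z>a\}$ and $U_2\subset\{z<1/a\}$ with $|U_2|=a|U_1|>0$. On their union, $\langle z\rangle\ge1/2$ and $\langle\hat z\rangle\le2/(1+a)$. Thus $\sup_K\eta\ge(1+a)/6$. Let $a\to z^*$ and apply Theorem 2.3. ∎

### 3.2. Constant conductivity

In this subsection $\Omega=(0,1)^d$, the set $\Gamma$ is a possibly empty union of faces, and $K=t^2$ is a positive constant. Distances are measured in the maximum norm, with $\operatorname{dist}(x,\emptyset)=\infty$. Put

$$
Q(x,r)=\Omega\cap\bigl(x+(-r,r)^d\bigr),\qquad \ell=1/\lceil1/t\rceil .
$$

**Lemma 3.4.** *Suppose that*

$$
\min\{1,\langle z\rangle_{Q(x,\ell)}\}\le\Theta\,\langle\hat z\rangle_{Q(x,2\ell)} \tag{3.5}
$$

*for all $x\in\overline\Omega$ with $\operatorname{dist}(x,\Gamma)\ge2\ell$. Then (3.1) holds with a constant $\eta\lesssim1+\Theta$. This statement also allows $z\equiv0$.*

*Proof.* First let $t\le1$, so that $\ell\le t\le2\ell$. Let $\psi_i$ be the multilinear hat functions at the nodes $x_i\in\ell\mathbb Z^d\cap\overline\Omega$. Write $\omega_i=Q(x_i,\ell)$, $\omega_i^*=Q(x_i,2\ell)$ and $u_i=\langle u\rangle_{\omega_i}$. The Clément interpolant $\Pi u=\sum_iu_i\psi_i$ satisfies the standard estimate

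$$
\|u-\Pi u\|^2+t^2\|\nabla\Pi u\|^2\lesssim t^2\|\nabla u\|^2.
$$

Set $m_i=1$ if $\operatorname{dist}(x_i,\Gamma)<2\ell$, and $m_i=\min\{1,\langle z\rangle_{\omega_i}\}$ otherwise. Let $v=\sum_{m_i<1}u_i\psi_i\in W$. We have $\Pi u-v=\sum_{m_i=1}u_i\psi_i$ and $v^2\le\sum_{m_i<1}u_i^2\psi_i$. Since $|\nabla\psi_i|\lesssim1/t$, it follows that

$$
\|u-v\|^2+t^2\|\nabla v\|^2+\int_\Omega zv^2\lesssim t^2\|\nabla u\|^2+\ell^d\sum_im_iu_i^2.
$$

The nodes near $\Gamma$ contribute at most $Ct^2\|\nabla u\|^2$, by Friedrichs' inequality on strips of width $3\ell$. At the other nodes, (3.5) and Poincaré's inequality give

$$
\ell^dm_iu_i^2\le\Theta\int_{\omega_i^*}\hat zu_i^2\lesssim\Theta\int_{\omega_i^*}\bigl(\hat zu^2+t^2|\nabla u|^2\bigr).
$$

The sets $\omega_i^*$ have bounded overlap, so summation proves the claim.

Now let $t>1$. If $\Gamma\ne\emptyset$, take $v=0$ and use Friedrichs' inequality. If $\Gamma=\emptyset$, repeat the argument with the single function $\psi=1$ and $\omega=\omega^*=\Omega$. ∎

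For a measurable set $E\subset\Omega$, let $\theta(E)$ be the largest $\theta\in[0,1]$ such that

$$
|E\cap Q(x,r)|\ge\theta r^d\quad\text{for a.e. }x\in E\text{ and all }0<r\le\min\{1,\operatorname{dist}(x,\Gamma)\}. \tag{3.6}
$$

The *measure density condition* is $\theta(E)>0$. It holds for finite unions of Lipschitz domains, including the phases of a checkerboard. It fails at an outward cusp inside $\Omega$.

**Theorem 3.5 (multiphase media).** *Let $E_1,\dots,E_n$ be a partition of $(0,1)^d$ into measurable sets of positive measure, and let $\theta=\min_j\theta(E_j)$. Let $\delta^*$ be the supremum of $\delta$ over all constants $K>0$ and all nonzero $z=\sum_jz_j1_{E_j}$ with $z_j\ge0$.*

1. *For $d=2,3$, we have $\delta^*\lesssim1/\theta$.*
2. *For $d=2$, we have $\theta\ge\exp(-C(\delta^*)^2)$ with an absolute constant $C$.*

*In particular, for $d=2$, $\kappa(PN)$ is bounded over all parameter values if and only if every phase satisfies the measure density condition.*

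*Proof.* For the first assertion, take $x$ as in Lemma 3.4. Among the phases that meet $Q(x,\ell)$ in positive measure, let $E_j$ have the largest value $z_j$. Choose $y\in E_j\cap Q(x,\ell)$ at which (3.6) holds. Then $\operatorname{dist}(y,\Gamma)\ge\ell$ and $Q(y,\ell)\subset Q(x,2\ell)$, so

$$
\langle\hat z\rangle_{Q(x,2\ell)}\ge4^{-d}\theta\,\frac{z_j}{1+z_j}\gtrsim\theta\min\{1,\langle z\rangle_{Q(x,\ell)}\}.
$$

Lemma 3.4 and Theorem 2.3 give the bound.

For the second assertion, assume $\delta^*<\infty$. Fix $E=E_j$ and put $D=6\delta^*$, so that $\eta\le D$ for all parameter values. On a square $S$ of side $t$ with $|E\cap S|\le\gamma|S|$, Hölder's inequality and the embedding $H^1\subset L^4$ give

$$
\int_{E\cap S}w^2\le C_0\sqrt\gamma\int_S\bigl(w^2+t^2|\nabla w|^2\bigr), \tag{3.7}
$$

with an absolute constant $C_0\ge1$. Choose

$$
\gamma=\bigl(4C_0(D+1)\bigr)^{-2},\qquad\Lambda=e^{8\pi/\gamma}.
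$$

Call a dyadic square $S\subset\Omega$ *dense* if $|E\cap S|>\gamma|S|$.

*Step 1. Let $t\le1$ be dyadic. If $u\in W$ vanishes on all dense squares of side $t$, then $\int_Eu^2\le t^2\|\nabla u\|^2$.*

Set $e=t^2\|\nabla u\|^2+\int_Eu^2$. Apply (3.1) with $K=t^2$ and $z=s1_E$, and put $w=u-v$. Then

$$
\int_Ev^2\le De/s,\qquad\|w\|^2+t^2\|\nabla w\|^2\le2(D+1)e.
$$

Summing (3.7) over the squares of side $t$ that are not dense yields

$$
\|u\|_{L^2(E)}\le(e/2)^{1/2}+(De/s)^{1/2}.
$$

Letting $s\to\infty$ gives $\int_Eu^2\le e/2$, which is the claim.

*Step 2. Let $t\le1$, and let $S$ be a dense square of side $t/2$ whose center $y$ satisfies $\operatorname{dist}(y,\Gamma)\ge\Lambda t$. Then some dense square of side $t$ has its center within $(\Lambda+1)t$ of $y$.*

With $|\cdot|$ the Euclidean norm, consider

$$
u(x)=\min\Bigl\{1,\ \frac{\log_+(\Lambda t/|x-y|)}{\log\Lambda}\Bigr\}.
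$$

This function belongs to $W$ and equals one on $S$. Because $d=2$,

$$
t^2\|\nabla u\|^2\le\frac{2\pi t^2}{\log\Lambda}=\frac{\gamma t^2}4<\int_Eu^2.
$$

By Step 1, its support meets a dense square of side $t$.

*Step 3. Iteration.* Almost every $x\in E$ lies in dense squares of all sufficiently small sizes. Fix such an $x$ and a radius $r$ as in (3.6). Put $\Lambda'=2\Lambda+3$, and choose a dyadic $t$ with $r/(2\Lambda')<t\le r/\Lambda'$.

Start from a dense square of side $t_0\le t$ containing $x$. Step 2 produces dense squares of side $t_k=2^kt_0$ whose centers $y_k$ lie, by induction, within $2(\Lambda+1)t_k$ of $x$. The step applies as long as $t_{k+1}\le t$, since then

$$
\operatorname{dist}(y_k,\Gamma)\ge\Lambda't-(\Lambda+1)t_{k+1}\ge\Lambda t_{k+1}.
$$

The last square has side $t$ and lies in $Q(x,r)$. Hence $|E\cap Q(x,r)|\ge\gamma r^2/(2\Lambda')^2$. As $1/\gamma\eqsim(\delta^*)^2$, the assertion follows. ∎

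For a general profile $w\in L^\infty(\Omega)$ with $w>0$ a.e., define

$$
[w]:=\sup_Q\Bigl\langle\frac w{w+\langle w\rangle_Q}\Bigr\rangle_Q^{-1},
$$

where $Q$ ranges over the axis-parallel cubes in $\Omega$. This number is finite exactly when there are $a,b>0$ with $|\{x\in Q:w>b\langle w\rangle_Q\}|\ge a|Q|$ for all such $Q$. That is one of the equivalent forms of the $A_\infty$ condition [10].

**Theorem 3.6.** *Let $\delta_Q(K,s)$ be the defect of the Neumann problem on the cube $Q\subset\Omega$ with constant conductivity $K$ and $z=sw$. Then*

$$
\sup_{Q,\ K>0,\ s>0}\delta_Q(K,s)\eqsim[w].
$$

*Proof.* Take $s=1/\langle w\rangle_Q$ and $u=1$ in (3.1), and let $K\to\infty$. By (3.4) and Theorem 2.3, the supremum is at least $[w]/12$.

For the converse, rescale $Q$ to the unit cube. For $\sigma,y\ge0$ we have

$$
\frac{\sigma y}{1+\sigma y}\ge\min\{1,\sigma\}\,\frac y{1+y}.
$$

With $\sigma=\langle z\rangle_{Q'}$ and $y=w/\langle w\rangle_{Q'}$, this gives $\min\{1,\langle z\rangle_{Q'}\}\le[w]\langle\hat z\rangle_{Q'}$ on every subcube $Q'$. Each box $Q(x,\ell)$ lies in a cube $Q'\subset Q(x,2\ell)$ of side $\min\{2\ell,1\}$, and the three sets have comparable volumes. Thus (3.5) holds with $\Theta\lesssim[w]$, and Lemma 3.4 applies. ∎

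## 4. Application to the four-field Biot system

Let $\mu,\lambda,\alpha,c$ be bounded and measurable, with $c\ge0$ and with $\mu,\lambda$ bounded below by positive constants. The pressure norm and the pressure preconditioner of [4, Section 4] are given by

$$
\mathcal N=\mathcal N_b+\mathcal C,\qquad
\mathcal N_b=\begin{bmatrix}\mu^{-1}&0\\0&I:L\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}1/\lambda&\alpha/\lambda\\\alpha/\lambda&c+\alpha^2/\lambda\end{bmatrix},
$$

$$
\mathcal P=\left(\begin{bmatrix}\mu^{-1}&0\\0&I\end{bmatrix}+\mathcal C\right)^{-1}+\left(\begin{bmatrix}\mu^{-1}&0\\0&L\end{bmatrix}+\mathcal C\right)^{-1}.
$$

In this section $N,P,\delta,\chi$ refer to the effective storage

$$
z=c+\frac{\alpha^2}{\lambda+\mu},
$$

which we assume is not identically zero. Set

$$
m=\frac1\mu+\frac1\lambda,\qquad\beta=\frac{\alpha\mu}{\lambda+\mu},\qquad
\mathcal U=\begin{bmatrix}1&\beta\\0&1\end{bmatrix}.
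$$

**Theorem 4.1.** *We have $\kappa(\mathcal P\mathcal N)=2\delta\eqsim1+\chi$. Moreover, with $N^{-1}$ given by (3.2),*

$$
\mathcal N^{-1}=\mathcal U^{-1}\operatorname{diag}(m^{-1},N^{-1})\,\mathcal U^{-\mathtt t}. \tag{4.1}
$$

*Proof.* Pointwise,

$$
\mu^{-1}p_T^2+\lambda^{-1}(p_T+\alpha p)^2+cp^2=m(p_T+\beta p)^2+zp^2.
$$

Hence $\mathcal N=\mathcal U^{\mathtt t}\operatorname{diag}(m,N)\,\mathcal U$ and $\mathcal P=\mathcal U^{-1}\operatorname{diag}(2m^{-1},P)\,\mathcal U^{-\mathtt t}$. So $\mathcal P\mathcal N$ is similar to $\operatorname{diag}(2I,PN)$, and Lemma 2.2 applies. ∎

In particular, $\kappa(\mathcal P\mathcal N)\le10$ whenever $z\le1$. This justifies the use of $\mathcal P$ for all small perturbations, however rough the coefficients are.

Consider next a complete saddle-point operator

$$
\mathcal A=\begin{bmatrix}A&B^{\mathtt t}\\B&-\mathcal C\end{bmatrix}
$$

on $V\times L^2(\Omega)^2$. Here $V$ is a Hilbert space, $B$ is bounded, and $A:V\to V'$ is bounded, symmetric and coercive. Assume that the unperturbed problem has the sum-space pressure norm, that is,

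$$
c_1\mathcal N_b\le BA^{-1}B^{\mathtt t}\le c_2\mathcal N_b,\qquad c_1>0. \tag{4.2}
$$

**Theorem 4.2.** *Under (4.2), with constants depending only on $c_1$ and $c_2$,*

$$
\kappa\bigl(\operatorname{diag}(A^{-1},\mathcal N^{-1})\mathcal A\bigr)\lesssim1,\qquad
\kappa\bigl(\operatorname{diag}(A^{-1},\mathcal P)\mathcal A\bigr)\eqsim1+\chi.
$$

*Furthermore, $\kappa(\operatorname{diag}(\mathcal R,\mathcal P)\mathcal A)\gtrsim1+\chi$ for every symmetric positive isomorphism $\mathcal R:V'\to V$.*

*Proof.* The Schur complement $\mathcal S=\mathcal C+BA^{-1}B^{\mathtt t}$ satisfies $\mathcal S\eqsim\mathcal N$. In the inner product defined by $\operatorname{diag}(A,\mathcal S)$, the operator $\mathcal A$ takes the form

$$
\begin{bmatrix}I&0\\G&I\end{bmatrix}
\begin{bmatrix}I&0\\0&-I\end{bmatrix}
\begin{bmatrix}I&G^{\mathtt t}\\0&I\end{bmatrix},\qquad\|G\|\le1.
$$

This operator and its inverse have norm at most $4$, which proves the first estimate. Since $\frac12\mathcal N\le\mathcal P^{-1}\le\delta\mathcal N$, the upper bound in the second estimate follows too.

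Let $b_-$ and $b_+$ be the smallest and largest moduli in the spectrum of $\operatorname{diag}(\mathcal R,\mathcal P)\mathcal A$. The pressure blocks of $\mathcal A$ and $\mathcal A^{-1}$ are $-\mathcal C$ and $-\mathcal S^{-1}$. Therefore

$$
\mathcal C\le b_+\mathcal P^{-1},\qquad\mathcal S^{-1}\le b_-^{-1}\mathcal P.
$$

The second inequality gives $\mathcal P^{-1}\lesssim b_-^{-1}\mathcal N$, so $b_-^{-1}\gtrsim\delta$.

If $z\le1$ a.e., then $\delta\le5$ and there is nothing more to prove. Otherwise take $\vec p=(0,p)$, where $p\ne0$ vanishes outside $\{z>1\}$. Then $\|p\|^2\le\mathcal C[\vec p]$, and so

$$
\mathcal P^{-1}[\vec p]\le\|p\|^2+\mathcal C[\vec p]\le2\,\mathcal C[\vec p].
$$

Hence $b_+\ge1/2$ and $b_+/b_-\gtrsim\delta\eqsim1+\chi$. ∎

We verify (4.2) for (1.1) with positive constants $\mu,K,\nu$. Rescaling $p$ and $\mathbf q$ reduces to $\nu=1$, with $(K,z)$ replaced by $(\nu K,\nu z)$, and we use this normalization. Let the solid be clamped on one nonempty open part of the boundary and traction-free on the remainder, which also has nonempty interior. For the flux we impose the slip conditions of [7], so that $\Gamma=\emptyset$. The flux form is

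$$
a_F(\mathbf q,\mathbf q)=K^{-1}\|\mathbf q\|^2+\|\nabla\cdot\mathbf q\|^2+\|\operatorname{curl}\mathbf q\|^2
\quad\text{on }\mathbf H_0(\operatorname{div})\cap\mathbf H(\operatorname{curl}).
$$

**Corollary 4.3.** *This Biot–Brinkman system satisfies (4.2), with constants depending only on the domain and the boundary partition. On the unit square, with $\lambda,\alpha,c$ constant on each of finitely many fixed phases, $\operatorname{diag}(A^{-1},\mathcal P)$ is robust for all parameter values if and only if every phase satisfies the measure density condition.*

*Proof.* The operator $BA^{-1}B^{\mathtt t}$ is block diagonal. Its first block is equivalent to $\mu^{-1}I$ by the Stokes inf-sup condition. For the second block, note that

$$
(\nabla\cdot\mathbf q,p)=(\nabla\cdot\mathbf q,p-r)-(\mathbf q,\nabla r)\qquad\text{for all }r\in W.
$$

Hence $(\nabla\cdot\mathbf q,p)^2\le a_F(\mathbf q,\mathbf q)\,(I:L)[p]$. As in [8, Lemma 2.3], equality holds for $\mathbf q=-K\nabla r$ with $r=(I+L)^{-1}p$, because this field is curl-free and $\nabla\cdot\mathbf q=p-r$. The second block is therefore exactly $I:L$. Now apply Theorems 4.2, 3.2 and 3.5. ∎

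## 5. Discrete pressure blocks

### 5.1. The criterion on general meshes

Let both pressures and all coefficients be piecewise constant on a mesh of $\Omega$ with at least two cells. Replace $L$ by a two-point operator

$$
L_h[r]=\sum_{F\text{ interior}}w_F\,[\![r]\!]_F^2+\sum_{F\subset\Gamma}w_F\,r_F^2, \tag{5.1}
$$

where $F$ runs over facets and $w_F>0$. The operator implemented in [4, Section 6] for piecewise constants has this form. Define $N_h,P_h,\delta_h,\chi_h$ as before, taking the capacities over unions of cells.

**Proposition 5.1.** *Theorems 3.2 and 4.1 hold in this setting, with the same constants, on every mesh.*

*Proof.* Section 2 applies without change. The operator $L_h$ has nonpositive off-diagonal entries and nonnegative row sums, which gives the maximum principle used in Lemma 3.1. The truncations in Theorem 3.2 satisfy $\sum_k|[\![u_k]\!]_F|\le|[\![u]\!]_F|$, so again $\sum_k\mathcal E[u_k]\le\mathcal E[u]$. Finally, $\mathcal U$ preserves piecewise constants. ∎

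### 5.2. Longer sums of inverses

One might try to repair $P_h$ by changing its coefficients or adding further terms. This cannot succeed in general.

Divide the unit square into $n\times n$ squares, with $n\ge3$ odd and $h=1/n$, and cut each square into two triangles. Let $\Gamma=\emptyset$ and $w_F\eqsim1$, which corresponds to $K=1$. Let $E$ be the middle column of squares, and put $z=h^{-3}1_E$.

**Theorem 5.2.** *In this setting, let $G=\sum_k(L_k+z_k)^{-1}$ be any finite sum in which $L_k$ has the form (5.1) with arbitrary weights $w_F\ge0$, the function $z_k\ge0$ is piecewise constant, and $L_k+z_k$ is invertible. Then*

$$
\kappa(GN_h)\gtrsim h^{-1},
$$

*independently of the number of terms and of their coefficients.*

*Proof.* After scaling $G$, we may assume that the largest eigenvalue of $GN_h$ is one, so $G\le N_h^{-1}$. Let $f_-$ and $f_+$ be the indicator functions of the regions to the left and right of $E$.

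For cells $S,T$, let $g_k(S,T)$ be the value on $S$ of $(L_k+z_k)^{-1}(1_T/|T|)$. This kernel is symmetric and nonnegative. If $T,T'$ lie on opposite sides of $E$, two applications of the discrete maximum principle give

$$
g_k(T,T')\le\max_{S\subset E}g_k(S,T')\le\sum_{S\subset E}g_k(S,S).
$$

For each of the $2n$ cells $S\subset E$ we have $N_h\ge h^{-3}1_S$, and hence

$$
\sum_kg_k(S,S)=\frac{G[1_S]}{|S|^2}\le\frac{N_h^{-1}[1_S]}{|S|^2}\le\frac{h^3}{|S|}=2h.
$$

It follows that $(Gf_+,f_-)\le4$.

The function $f_o=f_+-f_-$ has mean zero. By $N_h\ge I:L_h$ and the discrete Poincaré inequality,

$$
N_h^{-1}[f_o]\le\|f_o\|^2+\sup_r\bigl(2(f_o,r)-L_h[r]\bigr)\lesssim1.
$$

For $f_e=f_++f_-$ we conclude that $G[f_e]=G[f_o]+4(Gf_+,f_-)\lesssim1$.

On the other hand, $f_e$ vanishes on $E$ and $L_h[1]=0$, so $N_h[f_e]\le\|f_e-1\|^2=h$. Thus

$$
N_h^{-1}[f_e]\ge\frac{\|f_e\|^4}{N_h[f_e]}\ge\frac{(1-h)^2}h.
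$$

The smallest eigenvalue of $GN_h$ is at most $G[f_e]/N_h^{-1}[f_e]\lesssim h$. ∎

Formula (3.2) escapes this bound through its two outer factors $(1+z)^{-1}$.

## 6. Examples

We return to the setting of Section 3.2 and place the origin at the center of $\Omega$.

### 6.1. Two touching inclusions

Consider the two balls of radius $1/5$ centered at $\pm e_1/5$, for $d=2$ or $d=3$. For $0<\epsilon\le1/100$, let $K=\epsilon^3$, and let $z=\epsilon$ inside the balls and $z=\epsilon^{-1/2}$ outside.

**Proposition 6.1.** *For this fixed geometry and these coefficients, $\kappa(PN)\eqsim K^{-1/6}$.*

*Proof.* Lemma 2.2 gives $\delta\le2+3\epsilon^{-1/2}$.

For the lower bound, write $x=(x_1,x')$ and $t=\epsilon^{3/2}$. Near the origin, the gap between the balls is $|x_1|<g(x')$, where $\frac52|x'|^2\le g(x')\le5|x'|^2$. Let $u$ be the radial piecewise linear cutoff equal to one for $|x|\le2\epsilon$ and to zero for $|x|\ge3\epsilon$. The gradient, the gap and the balls each contribute $O(\epsilon^{d+1})$ to $\mathcal E[u]$.

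For $\epsilon/2<|x'|<\epsilon$, the segment $J=\{|x_1|<t/2\}$ contains the gap. Thus $\int_Jz\,dx_1\ge t$, and $u=1$ on $J$. Every $v\in H^1(J)$ satisfies

$$
\int_J\bigl((1-v)^2+t^2|\partial_1v|^2+zv^2\bigr)\,dx_1\ge t/9.
$$

Indeed, if $v$ oscillates by at least $1/3$, the middle term gives the bound. Otherwise $v\le2/3$ on all of $J$ or $v\ge1/3$ on all of $J$, and the first or last term gives it.

Integrating over $x'$ shows that the left side of (3.1) is at least a constant times $t\epsilon^{d-1}$. Hence $\eta\gtrsim\epsilon^{-1/2}=K^{-1/6}$, and Theorem 2.3 and Lemma 2.2 complete the proof. ∎

### 6.2. A robust three-dimensional medium without measure density

Let $d=3$ and $\Gamma=\partial\Omega$. For $k\ge2$, let $B_k$ be the ball with center $4^{-k}e_1$ and radius $\epsilon_k=16^{-k}$. Put $E=\bigcup_kB_k$. Since the radii become negligible compared with the distances between the balls, $\theta(E)=0$ and $\theta(\Omega\setminus E)>0$.

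**Proposition 6.2.** *For the partition $\{E,\Omega\setminus E\}$ we have $\delta^*<\infty$.*

*Proof.* Let $z=z_1$ on $E$ and $z=z_0$ elsewhere. For a coefficient with two values, the verification of (3.5) in Theorem 3.5 needs density only at radius $\ell$, and only for the phase with the larger value. Indeed, (3.5) holds with $\Theta=2$ on boxes that miss this phase. This settles the case $z_0\ge z_1$. Lemma 2.2 settles the case $z_1>z_0\ge1$.

It remains to treat $z_0<\min\{1,z_1\}$. Let $z'\le z$ equal $z_1$ on the balls with $\epsilon_k\ge t$ and $z_0$ elsewhere. Then $z'$ satisfies (3.5) with $\Theta\lesssim1$. For $u\in W$, Lemma 3.4 provides $v\in W$ with

$$
\|u-v\|^2+t^2\|\nabla v\|^2+\int_\Omega z'v^2\lesssim\mathcal E[u].
$$

The balls $B_k^*$ concentric with $B_k$ and of radius $4^{-k-1}$ are disjoint and contain $2B_k$. The inequalities of Hölder, Sobolev and Hardy give

$$
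\sum_k\epsilon_k^{-2}\int_{2B_k}v^2\lesssim\sum_k\|v\|_{L^6(B_k^*)}^2\lesssim\int_\Omega\Bigl(|\nabla v|^2+\frac{v^2}{|x|^2}\Bigr)\lesssim\|\nabla v\|^2. \tag{6.1}
$$

Choose cutoffs $0\le\zeta_k\le1$ supported in $2B_k$, with $\zeta_k=1$ on $B_k$ and $|\nabla\zeta_k|\lesssim1/\epsilon_k$. Put $\tilde v=v-\sum_{\epsilon_k<t}\zeta_kv$. By (6.1), the series converges in $W$ and

$$
\|v-\tilde v\|^2+t^2\|\nabla\tilde v\|^2\lesssim t^2\|\nabla v\|^2.
$$

Also $z\tilde v^2\le z'v^2$. Hence $\tilde v$ satisfies (3.1) with an absolute constant, and Theorem 2.3 applies. ∎

The planar characterization in Theorem 3.5 therefore does not extend to $d=3$. There the exact criterion is Theorem 3.2, and we have not found a purely geometric reformulation of it.
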